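# On Stable Flows with One or Two Producers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin and Nguyen extended stable flows, and the path augmenting method that finds them, to networks with *producers*: agents whose outflow is an increasing piecewise linear function of their inflow, other than the identity. We determine how many producers three related tasks can tolerate. Our networks are acyclic, zero inflow gives zero outflow, and numbers are written in binary.

One linear producer can force exponentially many augmentations on every algorithm that starts from zero and always, even midway through an augmentation, holds a feasible flow blocked only by paths from the source. With two linear producers, finding a minimum cost stable flow is NP-hard. With two, it is also PPAD-complete to find a supply quota and a stable flow that meet a delivery target, or else an unrationed stable flow that falls short of it. With one producer, both problems can be solved in polynomial time.

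## 1 Introduction

The stable matchings of Gale and Shapley [1] have been carried from two-sided markets to supply chains by Ostrovsky [2], and to capacitated networks by Fleiner [3]. In a stable flow, agents rank the contracts through which they buy and sell, and no chain of agents wants to reroute its trade.

When all agents obey Kirchhoff's law, much more can be done than finding one stable flow. A stable flow of minimum cost can be computed in polynomial time [3,5], and so can one that respects forced and forbidden edges [4]. The algorithm of Cseh and Matuschke [4] raises the supply gradually and keeps the market stable for the supply released so far. By stopping it early, a regulator obtains a quota and a stable flow that deliver a prescribed amount.

Lin and Nguyen [6] dropped Kirchhoff's law in order to model manufacturing. They proved that stable flows still exist and presented a path augmenting algorithm with at most $2|E|$ iterations, however many agents are producers. Earlier, Dean and Swar [7] had introduced multipliers into stable allocations. We recall the NP-hardness of cost minimization, with an unbounded number of gains, being stated in [7] and in a version of [6], and we claim no novelty for it. PPAD-hardness is known for stable flows with several commodities [8].

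We ask how far the extension in [6] can be pushed with a single commodity and only a few producers. The answers are below. A *trajectory* is a sequence of augmentations that keeps the market stable for the supply released so far.

| Producers allowed | Shortest trajectory, worst case | Minimum cost | Delivery target |
|---|---|---|---|
| none | linear [4] | polynomial [3,5] | polynomial, by [4] |
| one | **exponential** | **polynomial** | **polynomial** |
| two or more | exponential | **NP-hard** | **PPAD-complete** |

All entries concern acyclic networks in which zero inflow gives zero outflow. The lower bounds use only linear producers. Their gains and capacities have polynomially many bits but are not polynomially bounded.

In section 2, we define the three tasks and collect what we need about networks without producers.

In section 3, we prove the lower bounds. Agents that obey Kirchhoff's law turn out to be able to extract the digits of a few quantities with nearly constant sum, and to run a Boolean circuit on them. The signal fades exponentially on the way, and producers are needed only to amplify the result.

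Several ingredients are borrowed. Obtaining negation from a constant sum is the idea behind Berkowitz's slice functions [9]. Outvoting faulty digits with shifted samples follows Daskalakis, Goldberg and Papadimitriou [10]. Our copying step and our two-label form of Brouwer's problem are close to those of Deligkas, Fearnley, Hollender and Melissourgos [11]. A similar jump from linear to exponential behavior, on passing from one monotone parameter to two, is known for minimum cuts [12].

In section 4, we prove membership in PPAD and give the algorithms for one producer. Thus the number two in the hardness results cannot be lowered unless the corresponding classes are solvable in polynomial time.

## 2 Preliminaries

### 2.1 Producers, Semistable Flows, and Trajectories

A *network* is an acyclic digraph with edge set $E$, positive rational capacities $c$, a source $s$ without incoming edges, and a sink $t$ without outgoing edges. The other vertices are *agents*. Each agent ranks its incoming edges strictly and, separately, its outgoing edges.

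Agent $v$ has a continuous, strictly increasing, piecewise linear function $g_v$ with $g_v(0)=0$, given by its rational slopes and breakpoints. These are the MPLM-agents of [6] with $b_v=0$. The agent is *ordinary* if $g_v$ is the identity, and a *producer* otherwise. A producer is *linear with gain $a$* if $g_v(x)=ax$. We allow parallel edges, which can be removed by subdividing them with ordinary agents.

A *flow* is a vector $0\le f\le c$ with $f_{\rm out}(v)=g_v(f_{\rm in}(v))$ for every agent $v$. Its *value* is $f_{\rm in}(t)$. We write $x^+=\max(x,0)$.

**Definition 1.** A directed path with edges $e_1,\dots,e_r$, where $r\ge1$, *blocks* $f$ if:

1. None of its edges is saturated.
2. It starts at $s$, or its first vertex prefers $e_1$ to some outgoing edge with positive flow.
3. It ends at $t$, or its last vertex prefers $e_r$ to some incoming edge with positive flow.

A flow is *stable* if no path blocks it, and *semistable* if every blocking path starts at $s$.

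This notion of stability agrees with Definition 3 of [6], because a small positive amount can be sent along any unsaturated path. If $s$ has a single edge, the semistable flows are exactly those that are stable once the capacity of that edge is lowered to some *quota*.

**Definition 2.** A *trajectory* of length $r$ is a sequence $f_0,\dots,f_r$ such that $f_0=0$, $f_r$ is stable, and every convex combination of two consecutive terms is a semistable flow.

**Definition 3.** We consider the following problems on a given network.

1. EXACT-VALUE: given a rational $B$, decide whether some stable flow has value $B$.
2. MIN-COST: given rational edge costs, find a stable flow of minimum total cost.
3. TARGET: given a rational $B\ge0$, find a semistable flow of value $B$ or a stable flow of value less than $B$.

The next observation is immediate from Definition 1, and it remains true if $f$ and $f'$ refer to different capacities.

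**Observation 1.** Let $f$ be stable. If a flow $f'$ is empty on every edge where $f$ is empty, and saturated on every edge where $f$ is saturated, then $f'$ is stable.

In particular, EXACT-VALUE is in NP. One guesses the empty edges, the saturated edges and a segment of each $g_v$, checks that no path blocks, and solves a linear program.

### 2.2 Networks without Producers

**Fact 1** ([3,5]; see also sections 1 and 2 of [4]). In a network without producers, stable flows exist, and all of them agree on every edge incident with $s$ or $t$. MIN-COST is solvable in polynomial time.

We also need a parametric form of the algorithm in [4], so we restate its pointers and its analysis.

The *list* of an agent contains its outgoing edges from best to worst, followed by its incoming edges from worst to best. The list of $s$ contains its edges in some order. Each list has a pointer, placed at an entry or beyond the end. A vertex has *reached* $e$ if its pointer is at or after $e$, and has *passed* $e$ if its pointer is after $e$. It is *finished* if it has passed its whole list. The sink reaches no edge.

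A flow *agrees* with the pointers if the following hold for each edge $e=uv$:

1. $f(e)=0$ if $u$ has not reached $e$ or $v$ has passed $e$.
2. $f(e)=c(e)$ if $u$ has passed $e$ and $v$ has not reached $e$.

**Lemma 1.** In any network, a flow that agrees with some pointers is semistable. It is stable if, in addition, $s$ has passed all its unsaturated edges.

*Proof.* Take a blocking path that contradicts either statement. Its first edge has been passed by its tail.

If an unsaturated edge $e=uv$ has been passed by $u$, then $v$ has reached it. So $v\ne t$, and the incoming edges that $v$ ranks below $e$ are empty. The path therefore cannot end at $v$. Moreover, $v$ has passed all its outgoing edges, so the same argument applies to the next edge. The path can never end, a contradiction. □

**Lemma 2.** A network without producers has a trajectory of length at most $2|E|$.

Moreover, let $e_0$ leave $s$. For $\lambda\in[0,c(e_0)]$, let $f^\lambda$ be a stable flow after $c(e_0)$ is lowered to $\lambda$. For every edge $e$ at $s$ or $t$, the function $\lambda\mapsto f^\lambda(e)$ is continuous and has $O(|E|)$ linear pieces. Its slopes lie in $\{0,1\}$ if $e=e_0$ or $e$ enters $t$, and in $\{0,-1\}$ otherwise. These functions, and $f^\lambda$ for any given rational $\lambda$, can be computed in polynomial time.

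*Proof.* Put $e_0$ last in the list of $s$. Start with $f=0$ and with each pointer at its first entry. Advance a pointer in either of two cases, both of which preserve agreement:

1. It is at an outgoing edge that is saturated or has been reached by its head.
2. It is at an empty incoming edge.

Suppose that no pointer can advance and $s$ is unfinished. From each unfinished vertex other than $t$, draw an arc along its current edge to the other endpoint. No edge yields arcs in both directions, and agreement places no constraint on the flow of these edges.

No arc enters a finished vertex. For a forward arc, the head has not reached the edge. For a backward arc, the edge has positive flow, whereas a finished agent has no inflow and hence no outflow.

Following the arcs from $s$, we therefore reach $t$ or close a cycle. Push flow along that path or cycle until a forward edge is saturated or a backward edge is empty. Agreement holds throughout, and afterwards a pointer advances. After at most $2|E|$ pushes, $s$ is finished. By Lemma 1 we have a trajectory.

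While the pointer of $s$ is at $e_0$, Lemma 1 shows that the current flow is stable for $\lambda=f(e_0)$. A push through $s$ raises $f(e_0)$ and, at the same rate, either raises one edge into $t$ or lowers another edge out of $s$. Other pushes change no edge at $s$ or $t$. The final flow is stable for all remaining values of $\lambda$. By Fact 1, these flows determine the stated functions. □

## 3 Lower Bounds

### 3.1 Cascades

An agent is *greedy* in a flow if it uses an outgoing edge only when all better ones are saturated. An *unlimited* edge is one whose capacity is too large for any flow to saturate it. We fix this capacity below.

**Definition 4.** A *cascade* is an acyclic collection of ordinary agents, called *splitters*. Unlimited *input* edges enter it and *output* edges leave it. Every other edge leaving a splitter goes to a splitter or to $t$. The last-ranked outgoing edge of each splitter is unlimited and is not an output.

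When the splitters are greedy, the inputs determine the flow in a cascade. A *wire* is a set of edges, and we use the same symbol for a wire and its total flow. Wires are added by taking their union.

For a finite union of intervals $U\subseteq[0,\infty)$, let $z|U$ be the length of $U\cap[0,z]$. If $U_1,\dots,U_r$ have disjoint interiors, then one splitter turns a wire $z$ into the wires $z|U_1,\dots,z|U_r$. To build it, cut $[0,\infty)$ at all endpoints, create for each piece an edge whose capacity is its length, and rank these edges from left to right. Each wire may be consumed once, and unused edges go to $t$.

We next feed the outputs back to the inputs without creating a directed cycle. Take a cascade with $k+1$ input edges and output wires $z_1,\dots,z_k$, each of total capacity at most 1. Given gains $a_j>1$ and a number $\Lambda\ge2k$, its *closure* is built as follows:

1. Create an ordinary agent $d$ and an edge $sd$ of capacity $\Lambda$.
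2. For each $j$, create ordinary agents $r_j,w_j$ and a linear producer $v_j$ of gain $a_j$.
3. Create edges $dr_j$ and $w_jt$ of capacity 2, and unlimited edges $r_jw_j$ and $r_jv_j$. Agent $r_j$ prefers $r_jw_j$.
4. Let the wire $z_j$ enter $w_j$, which ranks $r_jw_j$ last.
5. Let one input edge leave each $v_j$. The remaining input edge leaves $d$, which ranks it last.

Unspecified rankings are arbitrary. The closure is acyclic, with the order $s,d,r_j,v_j$, cascade, $w_j,t$. Each $v_j$ receives at most 2 units, so the capacity $\Lambda+2\sum_j a_j+3$ suffices for the unlimited edges.

**Lemma 3.** Let $f$ be a flow in a closure, and put $\lambda=f(sd)$ and $x_j=f(r_jv_j)$.

1. The value of $f$ is $\lambda+\sum_j(a_j-1)x_j$.
2. The flow is semistable if and only if $d$ and all splitters are greedy and $x_j=(f(dr_j)+z_j-2)^+$ for all $j$. In that case $x_j\le z_j$, with equality if $\lambda\ge2k$.
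3. A semistable flow is stable if and only if $\lambda=\Lambda$.

*Proof.* The first statement follows by summing the balance equations.

For the second, note that a path of unlimited edges leads to $t$ from every splitter and every $r_j$. Consider an unsaturated output edge entering $w_j$. If $f(r_jw_j)>0$, it satisfies condition 3 of Definition 1. Otherwise $f(w_jt)=z_j\le1$, and it can be extended along the unsaturated edge $w_jt$. Hence every unsaturated edge leaving $d$ or a splitter begins a path that satisfies conditions 1 and 3. In a semistable flow these agents must therefore be greedy.

Next,
$$f(w_jt)=f(dr_j)-x_j+z_j\le2 .$$
If $x_j>0$, equality holds, since otherwise $(r_j,w_j,t)$ blocks. This gives the formula for $x_j$. It implies $x_j\le z_j$, with equality when $dr_j$ is saturated. If $\lambda\ge 2k$, the greedy agent $d$ saturates every $dr_j$.

Conversely, suppose the stated conditions hold. A blocking path that starts at an agent must begin with some $r_jw_j$, with $x_j>0$. It cannot end at $w_j$, which ranks this edge last. It cannot continue either, because $w_jt$ is saturated.

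The third statement holds because a path of unlimited edges leads from $d$ to $t$. □

### 3.2 Path Augmentation with One Producer

Let $N=2^n$ and $h_i=2^{n-i}$. For $u\in[0,N]$, define
$$u_0=u,\qquad u_i=|u_{i-1}-h_i|\in[0,h_i]\quad(1\le i\le n).$$
For a parameter $S\ge N$, *fold $i$* uses two splitters to turn wires $p_{i-1},q_{i-1}$ into
$$
\begin{aligned}
p_i&=p_{i-1}|[h_i,\infty)+q_{i-1}|[S-h_i,\infty),\\
q_i&=p_{i-1}|[0,h_i]+q_{i-1}|[0,S-h_i].
\end{aligned}
$$
A fold preserves the sum of its two wires, and it maps $(u_{i-1},S-u_{i-1})$ to $(u_i,S-u_i)$. It does not increase $\ell_1$-distances, since neither splitting nor adding does. Consequently, if $p_0=u\in[0,N]$, then
$$|p_i-u_i|+|q_i-(S-u_i)|\le|p_0+q_0-S|. \tag{1}$$

**Theorem 1.** For every $n\ge2$ there is a network with $2n+5$ agents and $O(n)$ edges in which every trajectory has length at least $2^n-2$. Its numbers have $O(n)$ bits, and its only producer is linear.

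*Proof.* Build the network as follows:

1. Apply folds $1,\dots,n$ with $S=N$ to inputs $p_0,q_0$.
2. Let the output be $z_1=(p_n+q_n)|[N,N+\frac14]$.
3. Take the closure with $a_1=4N$ and $\Lambda=N+3$, where $v_1$ supplies $p_0$ and $d$ supplies $q_0$.

By Lemma 3, a stable flow has $q_0=N+1$. Hence $x_1=z_1=\frac14$ and $p_0=N$. Along any trajectory, $p_0$ thus moves continuously from 0 to $N$.

Consider a semistable flow with $0<p_0<N$, that is, $0<x_1<\frac14$. Then $z_1\ge x_1>0$, so $p_0+q_0>N$ and $q_0>0$. Since $d$ is greedy, $\lambda>2$, and therefore $z_1=x_1$. It follows that $p_0+q_0=N+x_1$. By (1) with $u=p_0$, we get $|p_n-u_n|<\frac14$.

If $u$ is an integer, then $u_n\in\{0,1\}$. Its parity is opposite to that of $u$, because $\sum_i h_i$ is odd. So at the first moments when $p_0$ equals $1,2,\dots,N-1$, the wire $p_n$ is alternately below $\frac14$ and above $\frac34$. But $p_n$ is a linear function of the flow, and so it is monotone on each segment of the trajectory. There must be at least $N-2$ segments. □

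Theorem 1 holds for every rule of choosing augmentations, and an augmentation may change any number of edges. It does not conflict with the iteration bound in [6]. An augmentation along a *σ-cycle*, a path from $s$ followed by a cycle, is allowed there to decrease the flow on the path, and it can thereby leave the set of flows. The following acyclic variant of Example 2 of [6] shows how.

**Example 1.** Let $r,w$ be ordinary and let $v$ have gain 2. Set $c(sr)=c(wt)=2$ and $c(sv)=c(vw)=1$, and let $rw,rv,vt$ be unlimited. The source tries $sr$ first, $r$ prefers $rw$, and both $v$ and $w$ prefer $vw$.

After 2 units are sent along $(s,r,w,t)$, the pointers trace the σ-cycle $(s,v,w,r,v)$. Pushing $\Delta>0$ around the cycle balances $v$ only if the flow on $sv$, currently zero, changes by $-\Delta/2$.

By Theorem 1, no repair can keep every partial augmentation feasible and semistable while retaining a polynomial number of augmentations.

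### 3.3 The Reductions

Both reductions use the following lemma, which is proved in section 3.4. Put
$$\kappa=\frac1{100N},\qquad \varepsilon=\frac{\kappa}{100}.$$
An index $m\in\{0,\dots,N-1\}$ is *near* $u\in[0,N]$ if the distance from $u$ to $[m,m+1]$ is less than $\frac13$. Either one index or two consecutive indices are near $u$. For pairs, nearness is meant coordinatewise.

**Lemma 4.** Suppose we are given an integer $S\ge N$ and a Boolean circuit computing two functions $\varphi_1,\varphi_2:\{0,\dots,N-1\}^2\to\{0,\dots,2^b-1\}$. In polynomial time one can construct a rational $\gamma>0$ with $2^b\gamma\le\varepsilon$, and a cascade with inputs $y_0,y_1,y_2$ and output wires $z_1,z_2$ of capacity $(2^b-1)\gamma$ each, with the following property. Let the splitters be greedy, and let
$$y_1\le N,\qquad y_2\le\kappa N,\qquad |y_0+y_1+y_2-S|\le\varepsilon. \tag{2}$$
If $\varphi_j$ has the same value $\mu$ on all pairs near $(y_1,y_2/\kappa)$, then $z_j=\mu\gamma$.

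**Theorem 2.** In networks with two producers, both linear, EXACT-VALUE is NP-complete and MIN-COST is NP-hard. The latter holds even if one edge has cost 1, one has cost $-1$, and all others have cost 0.

*Proof.* Take a Boolean formula on $n$ variables, and identify its assignments with the indices $m$. If $m$ satisfies the formula, put
$$\varphi_1(m,m')=2m+1,\qquad \varphi_2(m,m')=2N-2m-1.$$
Otherwise let both be 0. Construct the instance as follows:

1. Apply Lemma 4 with $S=N$ and $b=n+1$.
2. Take the closure with $a_1=a_2=1/(2\gamma)$ and $\Lambda=4$, where $v_1$ supplies $y_1$, $v_2$ supplies $y_0$, and $d$ supplies $y_2$.
3. Set $B=4+(1-2\gamma)N$.

By Lemma 3, a stable flow has $y_2=0$, $y_1=z_1/(2\gamma)$ and $y_0=z_2/(2\gamma)$. Its value is $4+(1-2\gamma)(y_0+y_1)$. If this equals $B$, then $y_0+y_1=N$ and (2) holds. Were the formula unsatisfiable, Lemma 4 would give $z_1=z_2=0$, and hence $y_0+y_1=0$, a contradiction.

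Conversely, let $m$ satisfy the formula. Evaluate the cascade greedily on $y_1=m+\frac12$, $y_0=N-y_1$ and $y_2=0$. The only near pair is $(m,0)$, so $z_1=2\gamma y_1$ and $z_2=2\gamma y_0$. Saturate $sd$, $dr_j$ and $w_jt$, and put $x_j=z_j$ and $f(r_jw_j)=2-z_j$. This is a flow of value $B$, and it is stable by Lemma 3.

For MIN-COST, redirect all edges entering $t$ to a new ordinary agent. Give it two edges to $t$: a preferred edge of capacity $B$ and cost $-1$, and an unlimited edge of cost 1. In a stable flow this agent is greedy, and every unsaturated path that reaches it extends to $t$. So the new stable flows are exactly the old ones, extended greedily. One of value $W$ costs $|W-B|-B$. The minimum cost is therefore $-B$ exactly when the formula is satisfiable. □

The last construction also shows that one forced and one forbidden edge make the existence of a stable flow NP-hard, in contrast with [4].

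**Fact 2** (Chen and Deng [13], with colors and axes renamed). Let $K\ge2$ be a power of two. Let a circuit compute $\chi:\{0,\dots,K-1\}^2\to\{0,1,2\}$, where $\chi(0,j)=1$ for all $j$, $\chi(i,0)=2$ for $i>0$, and $\chi=0$ on the rest of the boundary. Finding a unit square whose corners have all three colors is PPAD-complete.

**Theorem 3.** TARGET is PPAD-hard in networks with two producers, both linear. This holds even if $s$ has a single edge and every stable flow has value greater than $B$.

*Proof.* Take $\chi$ as in Fact 2. Put $N=2K$ and $\rho(i)=\min(\lfloor i/2\rfloor,K-1)$. Give the point $(i,i')\in\{0,\dots,N\}^2$ the color $\chi(\rho(i),\rho(i'))$. Identify a pair $(m,m')$ with the square $[m,m+1]\times[m',m'+1]$. For $j=1,2$, let $\varphi_j$ be 1 on squares that have a corner of color $j$, and 0 on the others.

The boundary conditions give the following:

- In the leftmost column $\varphi_1=1$, and in the rightmost column $\varphi_1=0$.
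- In the top row $\varphi_2=0$.
- In the bottom row, $\varphi_2=0$ implies $\varphi_1=1$.

Construct the instance as follows:

1. Apply Lemma 4 with $S=N+1$ and $b=1$.
2. Set $B=S+4$.
3. Take the closure with $a_1=N/\gamma$, $a_2=\kappa N/\gamma$ and $\Lambda=B+1$, where $v_j$ supplies $y_j$ and $d$ supplies $y_0$.

By Lemma 3, every stable flow has value at least $\Lambda>B$. So a solution is a semistable flow of value $B$. Since $x_j\le z_j\le\gamma$, it has $y_1\le N$ and $y_2\le\kappa N$. Therefore
$$\lambda=B-(y_1-x_1)-(y_2-x_2)>4 .$$
It follows that $x_j=z_j$ and $y_0=\lambda-4$. Thus $y_0+y_1+y_2=S+z_1+z_2$, and (2) holds because $2\gamma\le\varepsilon$.

Let $Q$ be the set of squares near the point
$$(y_1,y_2/\kappa)=(Nz_1/\gamma,\;Nz_2/\gamma).$$
We claim that neither $\varphi_1$ nor $\varphi_2$ is constant on $Q$. Lemma 4 rules out the four possibilities in turn:

1. If $\varphi_1=0$ on $Q$, then $z_1=0$. So $Q$ lies in the leftmost column, where $\varphi_1=1$.
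2. If $\varphi_1=1$ on $Q$, then $z_1=\gamma$. So $Q$ lies in the rightmost column, where $\varphi_1=0$.
3. If $\varphi_2=1$ on $Q$, then $Q$ lies in the top row, where $\varphi_2=0$.
4. If $\varphi_2=0$ on $Q$, then $Q$ lies in the bottom row. So $\varphi_1=1$ on $Q$, which case 2 excludes.

Hence colors 1 and 2 both occur among the corners of squares in $Q$. These squares also share a corner. Its color is 0, since color $j\in\{1,2\}$ would make $\varphi_j$ constant on $Q$.

In each coordinate, the corners lie among three consecutive integers, and $\rho$ maps these into two consecutive integers. We obtain a unit square on which $\chi$ takes all three colors. □

### 3.4 Computing with Ordinary Agents

*Proof of Lemma 4.* We first read the digits of one input, then those of two, and finally evaluate the circuit.

**The code.** Each map $u\mapsto u_i$ sends every unit interval with integer endpoints isometrically onto another such interval. Hence the $n$ bits that record whether $u_{i-1}>h_i$ are constant for $u\in(m,m+1)$. Call them the *code* of $m$; it is a reflected Gray code. One recovers $m$ from its code in polynomial time, by starting from the interval $(0,1)$ and undoing the folds.

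**The reader.** A *reader* with parameter $S\ge N$ and width $\delta$ consists of folds $1,\dots,n$ with one change. For $\ell=1,\dots,5$, fold $i$ diverts the two wires
$$
\begin{aligned}
T_{i\ell}&=p_{i-1}\,|\,[h_i+\tfrac{\ell}{20},\;h_i+\tfrac{\ell}{20}+\delta],\\
F_{i\ell}&=q_{i-1}\,|\,[S-h_i-\tfrac{\ell}{20},\;S-h_i-\tfrac{\ell}{20}+\delta],
\end{aligned}
$$
which are left out of $p_i$ and $q_i$. The pair $(T_{i\ell},F_{i\ell})$ *shows 1* if it equals $(\delta,0)$, and *shows 0* if it equals $(0,\delta)$. The $n$ pairs with the same $\ell$ form *sample $\ell$*.

**Claim.** Suppose that $p_0=u\in[0,N]$ and
$$|p_0+q_0-S|+(10n+1)\delta\le\tfrac1{40}. \tag{3}$$
Then at least four of the five samples show the code of an index near $u$.

Each fold diverts at most $10\delta$. As in (1), the wires $p_{i-1}$ and $q_{i-1}$ are therefore within $\frac1{40}-\delta$ of $u_{i-1}$ and $S-u_{i-1}$. So pair $(i,\ell)$ shows 1 if $u_{i-1}-h_i\ge\frac{\ell}{20}+\frac1{40}$, and shows 0 if $u_{i-1}-h_i\le\frac{\ell}{20}-\frac1{40}$. The five open intervals left uncovered are disjoint and lie in $(0,\frac13)$. In particular, at each fold at most one pair fails to show a bit.

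Call fold $i$ *critical* if $|u_{i-1}-h_i|<\frac13$. At a noncritical fold, all five pairs show whether $u_{i-1}>h_i$. If no fold is critical, these bits are constant in a neighborhood of $u$. All samples then show the code of an interval containing $u$.

Otherwise, let $i$ be the first critical fold, and let $m$ be an integer nearest to $u$. Write $m_0,m_1,\dots$ for the sequence obtained by folding $m$. We have $|u_{i-1}-m_{i-1}|=|u-m|\le\frac12$. So the integers $m_{i-1}$ and $h_i$ coincide, and $|u-m|<\frac13$.

The same reasoning shows that a fold $i'$ is critical exactly when $m_{i'-1}=h_{i'}$. Now $m_i=0$, and $m_{i'}=h_{i'}$ for all $i'>i$. Hence no later fold is critical. Also $m\notin\{0,N\}$: both of these values have $m_0\ne h_1$ and $m_{i'}=h_{i'}$ for all $i'\ge1$, so they admit no critical fold.

For $i'\ne i$ we have $|m_{i'-1}-h_{i'}|\ge1$, so bit $i'$ is constant on $(m-1,m+1)$. The codes of $m-1$ and $m$ therefore agree with all five samples outside position $i$. Being distinct, these codes differ at position $i$. Both indices are near $u$, and at least four samples show a bit at position $i$. This proves the claim.

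**Two coordinates from three inputs.** Put $\delta=\kappa/(2100n)$, so that $(20n+1)\delta\le\varepsilon$. Apply a reader with parameter $S$ and width $\delta$ to $(p_0,q_0)=(y_1,y_0)$. By (2), the left side of (3) is at most
$$\kappa N+2\varepsilon=\tfrac1{100}+2\varepsilon<\tfrac1{40}.$$
Thus $y_2$ is too small to disturb the reading of $y_1$.

The final wires of this reader have a sum $R=p_n+q_n$ within $10n\delta$ of $y_0+y_1$. Apply a second reader to $(y_2,R)$, now measuring flow in units of $\kappa$. In these units it has parameter $S/\kappa$ and width $\delta/\kappa$, and the left side of (3) is at most
$$\frac{\varepsilon+(20n+1)\delta}{\kappa}\le\frac1{50}.$$
In the original units, all diverted wires of both readers have capacity $\delta$. By the claim, at least three values of $\ell$ are *good*: the two samples numbered $\ell$ show the codes of a pair near $(y_1,y_2/\kappa)$.

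**The circuit.** Compose the decoding of the codes with the given circuit, and push all negations to the inputs. This gives a circuit of polynomial size with binary AND and OR gates, whose inputs are the code bits and their negations. Take five copies, and attach copy $\ell$ to the wires $T_{i\ell}$ and $F_{i\ell}$ of both readers. Combine the five versions of each output bit by a majority gate.

A *signal of height $\eta$* is a wire of capacity $\eta$, where flow 0 means false and flow $\eta$ means true. If $z$ is the sum of the input signals of a gate, all of height $\eta$, then the gate is implemented by one splitter:
$$\text{OR}: z|[0,\eta],\qquad \text{AND}: z|[\eta,2\eta],\qquad \text{majority}: z|[2\eta,3\eta].$$
The majority gate is correct whenever three of its inputs carry the same truth value, whatever flows the other two carry.

A signal is copied to smaller heights by cutting disjoint intervals out of $[0,\eta]$, and this preserves truth values. Let $D\ge2$ bound the fan-out. Number all gates $1,\dots,G$ in topological order, and let gate number $i$ work at height $\delta/D^i$. Every signal then has room for all the copies it must supply.

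Finally, put $\gamma=\delta/(2^bD^G)$. From the majority signal for the bit of weight $2^e$ in $\varphi_j$, cut the interval $[0,2^e\gamma]$. Let $z_j$ be the sum of these $b$ wires. If $\varphi_j=\mu$ on all near pairs, then every good copy computes the bits of $\mu$, and so $z_j=\mu\gamma$. The size of the cascade and the bit lengths of its capacities are polynomial. □

## 4 Matching Upper Bounds

### 4.1 Any Number of Producers

**Fact 3** (Etessami and Yannakakis [14]). Consider a map from a rational box to itself, given by a circuit that uses rational constants, $+$, $-$, $\max$, $\min$, and multiplication by rational constants. Computing an exact rational fixed point of such a map is in PPAD.

**Theorem 4.** TARGET always has a solution and belongs to PPAD. It is therefore PPAD-complete whenever at least two producers are allowed.

*Proof.* We let the pointers move continuously. For $v\ne t$, let $C_v$ be the total capacity of the list of $v$, and take a variable $\tau_v\in[0,C_v]$. Lay the entries of the list in order along $[0,C_v]$, so that edge $e$ occupies an interval $I_{v,e}$ of length $c(e)$. Put $\psi_{v,e}=\tau_v|I_{v,e}$ and $\psi_{t,e}=0$. For $e=uv$, define
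$$f(e)=(\psi_{u,e}-\psi_{v,e})^+ .$$
Place the pointer of $v$ at the first entry with $\psi_{v,e}<c(e)$, or beyond the end if there is none. Then $f$ satisfies both agreement conditions.

Put $Z_v=g_v(f_{\rm in}(v))-f_{\rm out}(v)$ for each agent, and $Z_s=B-f_{\rm in}(t)$. Fact 3 applies to the map
$$\tau_v\mapsto\min\bigl(C_v,(\tau_v+Z_v)^+\bigr).$$
Take a fixed point. If an agent had $Z_v>0$, then $\tau_v=C_v$. Its inflow would be zero, giving $Z_v\le0$. If it had $Z_v<0$, then $\tau_v=0$. Its outflow would be zero, giving $Z_v\ge0$. So $f$ is a flow, and it is semistable by Lemma 1.

If $Z_s>0$, then $s$ is finished, and $f$ is a stable flow of value less than $B$. If $Z_s<0$, then $\tau_s=0$, so $f=0$ by acyclicity, contradicting $B\ge0$. In the remaining case $f$ has value $B$. □

### 4.2 One Producer

Let $v$ be the only agent that may be a producer, and write $g=g_v$. Let $M$ exceed the total capacity of the network.

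To *split* $v$ is to replace it by ordinary agents $v^-$ and $v^+$, which inherit its incoming and its outgoing edges respectively, with their rankings. Let $\mathcal N(\alpha,\beta)$ be the split network with a new edge $sv^+$ of capacity $\alpha$ and a new edge $v^-t$ of capacity $\beta$. Edges of capacity zero are ignored. A flow in a split network *glues* if its restriction to the original edges is a flow of the original network.

**Theorem 5.** EXACT-VALUE and MIN-COST are solvable in polynomial time in networks with at most one producer.

*Proof.* We cover the stable flows by polynomially many classes, each given by the stable flows of a network without producers.

A stable flow is of the *first kind* if no path satisfying conditions 1 and 2 of Definition 1 ends at $v$. It is of the *second kind* if no path satisfying conditions 1 and 3 starts at $v$. Every stable flow is of at least one kind, since otherwise two such paths would join into a blocking path. Reversing all edges, exchanging $s$ with $t$, and replacing $g$ by $g^{-1}$ exchanges the kinds. So it suffices to treat the first.

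For an interval $[x_1,x_2]$ on which $g(x)-x$ is constant, build a network $\mathcal N[x_1,x_2]$ as follows:

1. Split $v$, and add an edge $sv^+$ of capacity $g(x_1)$, which $v^+$ ranks first.
2. Give $v^-$ three outgoing edges, in order of preference: an edge to $t$ of capacity $x_1$, an edge to $v^+$ of capacity $x_2-x_1$, and an edge to $t$ of capacity $M$.

We use the following equivalence.

(∗) *In $\mathcal N(\alpha,M)$ or $\mathcal N[x_1,x_2]$, consider a flow that saturates $sv^+$, is greedy at $v^-$, and glues to $f$. It is stable if and only if $f$ is a stable flow of the first kind.*

Indeed, no blocking path starts at $v^-$ or with $sv^+$. A path that satisfies conditions 1 and 2 and reaches $v^-$ extends to a blocking path along the edge of capacity $M$. The blocking paths that avoid $v^-$ are exactly the blocking paths of $f$ that do not enter $v$. This proves (∗).

For $\alpha\in[0,M]$, let $X(\alpha)$ and $Y(\alpha)$ be the amounts on $v^-t$ and $sv^+$ in a stable flow of $\mathcal N(\alpha,M)$. Lemma 2 computes both functions. By (∗) and Fact 1, the inflows of $v$ in flows of the first kind form the set
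$$I=\{X(\alpha):Y(\alpha)=\alpha=g(X(\alpha))\}.$$

Since $X$ is monotone, we can cut $[0,M]$ into polynomially many closed intervals on which $X$ and $Y$ are affine and $X$ stays in one segment of $g$. On each interval, the two equations hold nowhere, at one point, or everywhere. In the last case $X$ cannot have slope 0, so it has slope 1, and then so does $g$. Thus $I$ is an explicit union of polynomially many intervals $[x_1,x_2]$, possibly single points, on each of which $g(x)-x$ is constant.

Fix one such interval. By (∗), every flow of the first kind with $f_{\rm in}(v)\in[x_1,x_2]$ yields a stable flow of $\mathcal N[x_1,x_2]$. In it, the new edge from $s$ carries $g(x_1)$, and the two new edges into $t$ carry $x_1$ and 0.

At least one such flow exists. By Fact 1, *every* stable flow of $\mathcal N[x_1,x_2]$ therefore carries these three amounts. Hence it glues, and by (∗) the result is of the first kind. So the stable flows of $\mathcal N[x_1,x_2]$ correspond exactly to this class of stable flows of the original network.

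By Fact 1, all members of a class have the same value, and a cheapest member can be found in polynomial time. Examining every class solves both problems. □

**Theorem 6.** TARGET is solvable in polynomial time in networks with at most one producer.

*Proof.* We may assume that $s$ has a single edge $e_0$. Otherwise, turn $s$ into an ordinary agent and feed it from a new source by an unlimited edge. A solution for the new network restricts to a solution for the old one.

For $\theta\in[0,2M]$ and $\lambda\in[0,c(e_0)]$, consider the network
$$\mathcal N\bigl(\min(\theta,M),\ \min(2M-\theta,M)\bigr)$$
with the capacity of $e_0$ lowered to $\lambda$. In a stable flow, let $x$ and $y$ be the amounts on $v^-t$ and $sv^+$. Let $W$ be the total on the original edges into $t$, and put $Z=g(x)-y$. For fixed $\theta$, Lemma 2 shows that $W$ and $Z$ are continuous nondecreasing functions of $\lambda$, and it computes them.

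Call $\lambda$ *admissible* for $\theta$ if one of the following holds:

1. $W+Z=B$.
2. $\lambda=c(e_0)$ and $W+Z\le B$.
3. $\lambda=0$ and $W+Z\ge B$.

An admissible $\lambda$ exists and can be found in polynomial time. If $\lambda<\lambda'$ are both admissible, then $W+Z$ is at least $B$ at $\lambda$ and at most $B$ at $\lambda'$. By monotonicity, $Z$ has the same value at both. Denote this value by $\zeta(\theta)$. We have $\zeta(0)\ge0$ because there $y=0$, and $\zeta(2M)\le0$ because there $x=0$.

A zero of $\zeta$ solves the problem. Since $Z=0$, the flow glues, and the glued flow is stable for the quota $\lambda$. To see this, note that a blocking path without $v$ in its interior would also block in the split network. For a blocking path through $v$, one of the two new edges has capacity $M$ and is unsaturated. It would complete one of the two halves to a blocking path in the split network.

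The glued flow is thus semistable and has value $W$. In case 1, $W=B$. In case 2, the flow is stable and $W\le B$. In case 3, it is zero by acyclicity, so $W=B=0$.

It remains to find a zero exactly. Consider the triples $(\theta,\lambda,f)$ in which $\lambda$ is admissible and $f$ is stable in the corresponding split network. By Observation 1, they form a finite union of polytopes, each with a description of polynomial size. Each polytope is obtained by fixing the half of $[0,2M]$ containing $\theta$, the empty and the saturated edges, a segment of $g$, and one of the three cases.

The graph of $\zeta$ is therefore a finite union of closed segments and points whose endpoints have polynomial bit length. Since the graph is compact, $\zeta$ is continuous. Its zero set is a finite union of closed intervals, possibly single points. Their endpoints are rationals with denominators at most $2^L$, where $L$ is a fixed polynomial in the input size.

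Now bisect. Either we meet a zero, or after polynomially many steps we have an interval shorter than $2^{-2L}$, with $\zeta$ positive at its left end and negative at its right end. This interval contains an endpoint of the zero set. That endpoint is its only rational of denominator at most $2^L$, and continued fractions recover it in polynomial time. □

## 5 Conclusion

For acyclic networks in which zero inflow gives zero outflow, we have located where three properties of Kirchhoff networks stop extending to the model of Lin and Nguyen. Short trajectories are lost at the first producer. Cost minimization and the delivery target problem survive the first producer, and at the second they become NP-hard and PPAD-complete, respectively. With one producer, a target can thus be met in polynomial time even though raising the supply through stable markets may take exponentially many steps.

The lower bounds carry over to the larger model of [6], which allows cycles and positive thresholds $b_v$. We have not proved the upper bounds in that generality. Our constructions also use exponentially large gains. It remains open here whether trajectories are short for a fixed number of producers whose gains are bounded by a constant.
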